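# Pricing Gaussian Noise in Federated Learning without Verification or Reports: The Optimal Large-Population Price of Anarchy Is d/(d−2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy-sensitive clients in federated learning (FL) add more noise than is socially optimal, and the server cannot verify how much. Hong and Duan correct this with prices, but their server relies on known or reported privacy types. We determine what a server can achieve from the noisy updates alone. Each of $N$ clients perturbs a common update in $\mathbb R^d$ with independent isotropic Gaussian noise, chooses only its level $\sigma$, and has a private privacy cost that falls at least as fast as $1/\sigma$. For $d\ge3$ we give an anonymous mechanism whose only input about the clients is an estimate of their total weight on accuracy. If the estimate is right up to a constant factor, then every Bayes–Nash equilibrium, under every information structure, costs at most a constant times what a verifying server achieves without a constant number of its most precise clients. If the estimate is exact, accuracy is mean squared error, and no client can supply more than a vanishing share of the benchmark's precision, the price of anarchy is at most $d/(d-2)+o(1)$. No mechanism without client messages does better in this regime, even if it knows the type distribution and selects the equilibrium. For $d\le2$, every such mechanism can lose a factor $\Omega(\log N/\log\log N)$.

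## I. Introduction

A client who adds noise to an FL update keeps the whole privacy benefit and shares the accuracy loss with everyone else. Hong and Duan [1] show that the resulting price of anarchy (PoA) is infinite. Their remedy fines each client for the squared distance between its update and the average, so the noise is never verified directly.

That remedy moves the informational burden to the clients' privacy types. The server uses the types twice: to predict the variances that set its aggregation weights, and to personalize the fines. When types are private, the mechanism of [1] collects reports, uses the type distribution, and is worked out for two types. Yet a privacy preference may itself be sensitive, and its distribution is rarely known. We therefore ask how well noise can be regulated by a server that receives nothing but the updates.

Earlier incentive results give the server more information. Gast et al. [2] study a precision game in which the chosen precisions are disclosed. Cai et al. [3] induce optimal effort through leave-one-out comparisons, given each worker's effort–variance curve. Ghosh et al. [4] and Wang et al. [5] buy unverifiable private bits under a known prior. Fallah et al. [6] elicit privacy sensitivities and let the platform set the noise. Closest in their information requirements are [7] and [8], which estimate noise levels from FL updates and reweight them. The latter uses the weights as incentives. We know of no PoA guarantee for these schemes.

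For non-strategic clients, the aggregation problem goes back to Neyman and Scott [9], and $(d-2)/d$ is the classical efficiency of residual-based weights in their problem. Chierichetti et al. [10] match the known-variance error of all but the best sample when $d=\Omega(\log N)$. Compton and Valiant [11] match it up to polylogarithmic factors when $d\ge2$; see [12] for the scalar case. These results take the noise levels as given.

We determine the optimal PoA in the Gaussian noise-adding game for large populations and mean squared error. It is $d/(d-2)$ for $d\ge3$ and infinite for $d\le2$. In this model, verification and type reports together are thus worth a fraction $2/(d-2)$ of the optimal social cost. The upper bound covers all equilibria, needs no prior over types, and does not depend on the range of admissible noise levels. A constant-factor version holds for finite populations.

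Our server minimizes a trimmed Neyman–Scott criterion and rewards each client by a regularized inverse squared distance to the others' aggregate. The equilibrium analysis is a smoothness argument [13], using deviations that depend on the deviator's own action, as in [14]. The usual deviation to the optimum is unsuitable here, because a few precise clients could lose arbitrarily large rewards by making it. We truncate it instead. The converse must also go beyond estimation lower bounds, since prices could steer clients toward noise levels that are easy to recognize. We exhibit a population in which no such steering helps.

Section II sets up the game. Section III presents the mechanism and its guarantees, Section IV gives the converse, and Section V concludes. The Appendix contains the proofs.

## II. System Model and Problem Formulation

### A. Preliminaries

**Updates.** In a training round, client $i\in\{1,\dots,N\}$ uploads
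$$\tilde w_i=w+\sigma_iZ_i,\qquad Z_i\sim\mathcal N(0,I_d),$$
where $w\in\mathbb R^d$ is unknown to the server. The $Z_i$ are independent of each other and of all types and choices. As in the analysis of [1], the noiseless update is common and a client chooses only $\sigma_i$.

Let $v_i=d\sigma_i^2$, with sorted values $v_{(1)}\le\dots\le v_{(N)}$, and define
$$\Delta_k(\boldsymbol\sigma)=\Big(\sum_{j>k}\frac1{v_{(j)}}\Big)^{-1/2},$$
which is infinite if $N\le k$. A server that knows $\boldsymbol\sigma$ attains root mean squared error $\Delta_0$ by inverse-variance weighting. It attains $\Delta_k$ if it discards the $k$ most precise clients.

**Accuracy.** Fix $q\in[1,2]$. The accuracy loss of an aggregate $\bar w$ is
$$\mathcal L(\boldsymbol\sigma)=\Big(\sup_w\mathbb E\|\bar w-w\|^2\Big)^{q/2}.$$
The case $q=2$ is mean squared error. The case $q=1$ is the noise term in the standard bound for smooth convex stochastic optimization [15]. The convergence bound in [1] is a sum of one term of each kind.

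**Types.** Client $i$ has an accuracy weight $a_i\ge0$, a privacy cost $C_i$, and a noise floor $\underline\sigma_i$. It chooses $\sigma_i\in[\underline\sigma_i,\bar\sigma]$. The floor represents sampling noise or a cap on the privacy budget.

**Assumption 1.** $C_i\ge0$, and $\sigma C_i(\sigma)$ is nonincreasing on $[\underline\sigma_i,\bar\sigma]$.

The Gaussian mechanism has privacy parameter $\varepsilon\propto1/\sigma$. So Assumption 1 holds for every nonnegative convex cost of $\varepsilon$ that vanishes at zero. This includes the model of [1], where $a_i=1-\alpha_i$ and $C_i\propto\alpha_i/\sigma$.

An *environment* is any joint distribution of the types and of private signals. Each client observes its own type and signal. To keep expectations finite, we assume that in each environment the weights and costs are bounded and the floors are bounded away from zero. None of our constants depends on these bounds or on $\bar\sigma$.

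### B. Mechanism Design at the Server

**Definition 1 (Message-Free Mechanism).** A message-free mechanism induces a two-stage game.

- In Stage I, the server announces an aggregation rule and a payment rule. It may also send the clients arbitrary random messages.
- In Stage II, the clients simultaneously choose their noise levels and upload their updates, and nothing else. The server outputs $\bar w$ and pays client $i$ an amount $R_i$.

If Stage I messages are sent, $\mathcal L$ is evaluated conditionally on them. Client $i$ minimizes the expectation of $a_i\mathcal L(\boldsymbol\sigma)+C_i(\sigma_i)-R_i$. With $V=\sum_ia_i$, the social cost is
$$SC(\boldsymbol\sigma)=\sum_iC_i(\sigma_i)+V\mathcal L(\boldsymbol\sigma).$$

A *benchmark* $\boldsymbol\sigma^*$ assigns each client a feasible noise level as a function of that client's information. A verifying server enforces these levels and weights the updates optimally, at cost
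$$SC^*(\boldsymbol\sigma^*)=\sum_iC_i(\sigma_i^*)+V\Delta_0(\boldsymbol\sigma^*)^q.$$
Benchmarks include the complete-information optimum when clients know each other's types, and every type-contingent assignment when they do not.

**Definition 2 (Large Population and PoA).** A benchmark is *$\delta$-large* if, almost surely,
$$\Delta_0(\boldsymbol\sigma^*)^2\le\delta\,d\min_i\underline\sigma_i^2.\tag{1}$$
That is, even at its floor, no client supplies more than a fraction $\delta$ of the benchmark's precision.

For a mechanism that is told $N$ and a number $\beta>0$, let $PoA(\delta)$ be the supremum of $\mathbb E\,SC(\boldsymbol\sigma)/\mathbb E\,SC^*(\boldsymbol\sigma^*)$. The supremum runs over $N$, $\beta$, environments with $V=\beta$, $\delta$-large benchmarks, and mixed Bayes–Nash equilibria $\boldsymbol\sigma$. We set $PoA(\delta)=\infty$ if the mechanism has no equilibrium in some such environment with finitely many types and signals and continuous costs.

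## III. Game Analysis and Mechanism Design in Dimension at Least Three

Throughout this section, $d\ge3$ and $\rho=d/(d-2)$. The symbols $c,C$ denote positive constants, which are absolute unless stated otherwise.

### A. Aggregation Rule at the Server

Given $n$ updates and a point $\nu$, let $D_1(\nu)\le\dots\le D_n(\nu)$ be the distances from $\nu$ to the updates. Let $K$ be the absolute constant of Lemma 1.

**Definition 3 (Aggregate and Error Scale).** For $n>K$, set
$$\bar w\in\arg\min_\nu\Phi(\nu),\qquad\Phi(\nu)=\sum_{k\ge2}\log D_k(\nu),\qquad S=\Big(\sum_{k>K}D_k(\bar w)^{-2}\Big)^{-1/2}.$$
A fair coin chooses between the lexicographically first and last minimizers.

Almost surely the updates are distinct. Then $\Phi$ is continuous, and its minimizers exist and lie in the convex hull of the updates. The rule is translation equivariant and, by symmetry, unbiased. When the nearest update is unique, $\bar w$ is the average of the others with weights $\|\tilde w_i-\bar w\|^{-2}$. This is the inverse-variance rule of [1] with residuals in place of predicted variances.

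We cannot assume that an equilibrium has well-behaved noise levels. We therefore need an estimation tool, in the line of [10], [11], that controls moments and the error scale at every profile.

**Lemma 1.** There is an absolute constant $K$ such that the following hold for all $d\ge3$, $n>K$ and $\boldsymbol\sigma$, with $\Delta=\Delta_K(\boldsymbol\sigma)$.

(a) $\mathbb E\|\bar w-w\|^8+\mathbb ES^8\le C\Delta^8$.

(b) $\Pr(\|\bar w-w\|\le C\Delta,\ S\ge c\Delta)\ge1/2$.

(c) If $\Delta^2/\min_iv_i\to0$ along a sequence of instances, in which $n$ and $d$ may vary, then $\mathbb E\|\bar w-w\|^2\le(\rho+o(1))\Delta^2$ and $\rho S^2/\Delta^2\to1$ in probability.

### B. Pricing Mechanism

**Definition 4 (Precision Reward).** Let $N\ge K+2$, and let $\beta$ be the server's estimate of $V$. The server outputs $\bar w$. It computes $\bar w_{-i}$ and $S_{-i}$ from the updates other than $i$'s, and pays
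$$R_i=\frac q2\,\beta\rho^q\;\frac{S_{-i}^{\,q+2}}{\|\tilde w_i-\bar w_{-i}\|^2+S_{-i}^2}.\tag{2}$$

The rule is anonymous and never charges a client. Let $r_i(v)$ be the expectation of the last fraction in (2) when client $i$ has variance $v$ and the others play $\boldsymbol\sigma_{-i}$.

**Lemma 2.** With $y=\Delta_K(\boldsymbol\sigma_{-i})$:

(a) $c\,y^{q+2}/(v+y^2)\le r_i(v)\le Cy^q\min(1,y^2/v)$.

(b) $|r_i(v)-r_i(v')|\le v^{q/2}+(v')^{q/2}$.

(c) $r_i(v)=(1+o(1))\rho^{-q/2}y^{q+2}/v$ as $y^2/\min(v,\min_{j\ne i}v_j)\to0$, uniformly in $N$, $d$ and $q$.

By (c), a small client is in effect paid a fixed price per unit of precision $1/v$. That price is the marginal decrease of $\beta(\rho/\Lambda)^{q/2}$ in the total precision $\Lambda$. Parts (a) and (b) control the profiles at which this reading fails.

### C. Clients' Equilibria versus the Social Optimum

**Proposition 1 (Finite Populations).** For each $B\ge1$ there are $K'$ and $C$, depending only on $B$, with the following property. Suppose that $d\ge3$, Assumption 1 holds, and $V\le B\beta$ almost surely. Then every Bayes–Nash equilibrium $\boldsymbol\sigma$ of Definition 4 and every benchmark $\boldsymbol\sigma^*$ satisfy
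$$\mathbb E\,SC(\boldsymbol\sigma)\le C\,\mathbb E\Big[\sum_iC_i(\sigma_i^*)+\beta\,\Delta_{K'}(\boldsymbol\sigma^*)^q\Big].$$

Suppose also that $V\ge\beta/B$ and that no client holds more than a share $1/(2K')$ of the benchmark's precision. Then $\Delta_{K'}^2\le2\Delta_0^2$, so the equilibrium cost is within a constant factor of $\mathbb E\,SC^*$.

**Proposition 2 (Large Populations).** For each $B\ge1$ and $\eta>0$ there is $\delta>0$, depending only on $B$ and $\eta$, with the following property. Under the hypotheses of Proposition 1, every equilibrium and every $\delta$-large benchmark satisfy
$$\mathbb E\,SC(\boldsymbol\sigma)\le(1+\eta)\,\mathbb E\Big[\sum_iC_i(\sigma_i^*)+\rho^{q/2}\,W\Delta_0(\boldsymbol\sigma^*)^q\Big],\qquad W=\beta\Big(\frac{2V+q\beta}{(q+2)\beta}\Big)^{1+q/2}.$$
In particular, if $V=\beta$, then $W=V$ and the ratio of social costs is at most $(1+\eta)\rho^{q/2}$.

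A wrong estimate of $V$ has only a second-order effect. For $q=2$, for instance, $W-V=(V-\beta)^2/(4\beta)$.

Both propositions follow from one deterministic inequality. Write $\bar R_i(\boldsymbol\sigma)=\frac q2\beta\rho^qr_i(v_i)$ for the expected reward.

**Lemma 3 (Truncated Deviations).** Fix $M\ge2$ and $B\ge1$. For feasible profiles $\boldsymbol\sigma,\boldsymbol\sigma^*$ and weights with $V\le B\beta$, put $\sigma_i'=\min(\sigma_i^*,M\sigma_i)$ and
$$T=\sum_i\big[a_i\mathcal L(\sigma_i',\boldsymbol\sigma_{-i})+\bar R_i(\boldsymbol\sigma)-\bar R_i(\sigma_i',\boldsymbol\sigma_{-i})\big].$$

(a) $T\le C\beta\Delta_{K'}(\boldsymbol\sigma^*)^q$, where $C$ and $K'$ depend only on $M$ and $B$.

(b) For each $\eta>0$ there is $\delta=\delta(\eta,M,B)>0$ such that (1) implies $T\le(1+\eta)\rho^{q/2}W\Delta_0(\boldsymbol\sigma^*)^q$.

The quantity $T$ is additive in the loss and the reward. Hence a nonnegative combination of the losses with $q=1$ and $q=2$, as in [1], is regulated by the same combination of the rewards (2).

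Equilibria exist when there are finitely many types and signals and the costs are continuous. Indeed, the squared error and the rewards grow polynomially in the noise, so expected payoffs are continuous in $\boldsymbol\sigma$ by dominated convergence. Glicksberg's theorem [16] then gives a mixed equilibrium.

## IV. Limits of Message-Free Mechanisms

A server unable to read a client's noise level might pay clients to raise their noise to a few well-separated levels. It might also pay the noisier ones to move out of the way. The next lemma bounds what all such schemes can gain.

**Lemma 4.** Let $d\ge2$, and let $\tau_0$ be uniform on $\{1,\dots,R\}$. Let $\tau\ge\tau_0$ be any bounded random variable independent of $Z\sim\mathcal N(0,I_d)$. The trace $I$ of the Fisher information of $w+\sqrt\tau Z$ about $w$ satisfies
$$R\,I\le(d-2)\log R+2\log\sum_{k\le R}k^{-d/2}+C_d,$$
where $C_d$ depends only on $d$.

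Revealing $\tau=\tau_0$ would instead give $RI\ge d\log R$.

**Proposition 3.** Fix $d$ and let $q=2$. For every large $N$ there is an environment with finitely many i.i.d. types and $V=N$ whose optimal benchmark is $N^{-1/2}$-large. In it, every message-free mechanism and every strategy profile satisfy
$$\frac{\mathbb E\,SC(\boldsymbol\sigma)}{\mathbb E\,SC^*(\boldsymbol\sigma^*)}\ge\begin{cases}\dfrac d{d-2}-o(1),&d\ge3,\\[2mm]c\,\dfrac{\log N}{\log\log N},&d\le2.\end{cases}$$
The mechanism may depend on the environment.

Propositions 2 and 3 together settle the large-population problem.

**Proposition 4 (Optimal PoA).** For mean squared error and under Assumption 1, the minimum of $\lim_{\delta\downarrow0}PoA(\delta)$ over message-free mechanisms is $d/(d-2)$ if $d\ge3$, and is attained by Definition 4. If $d\le2$, the limit is infinite for every message-free mechanism.

## V. Conclusion

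For clients who choose only the level of their Gaussian noise, the updates carry almost everything needed to weight and price them. In large populations and for mean squared error, giving up verification, reports and the type distribution costs exactly a factor $d/(d-2)$, and this guarantee holds in every equilibrium.

The results have limits.

- Clients cannot bias, rescale or fabricate updates, or correlate their noise.
- The rewards are not budget balanced. A flat fee gives ex-ante balance without changing incentives, as in [1], but setting it requires knowing the mean reward.
- The constants $K$, $K'$ and $C$ are large and not optimized, and we prove optimality only for $q=2$.
- We give no efficient algorithm for minimizing $\Phi$ in high dimension. For $q=2$ one can run the mechanism on blocks of $k\ge3$ coordinates, with $k$ dividing $d$, and add the rewards. This is the $k$-dimensional game with rescaled weights, so the ratio is $k/(k-2)$. For fixed $k$ it takes polynomially many arithmetic operations, since $e^{2\Phi}$ is a polynomial on each Voronoi cell [17].

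## Appendix

By equivariance we take $w=0$ in Parts A–C, and write $X_i=\tilde w_i$.

### A. Proof of Lemma 1

Let $X\sim\mathcal N(0,\sigma^2I_d)$ and $v=d\sigma^2$. For $u>0$,
$$\mathbb Ee^{-u\|X-y\|^2}=(1+2u\sigma^2)^{-d/2}\exp\Big(-\frac{u\|y\|^2}{1+2u\sigma^2}\Big).\tag{3}$$
For $d\ge3$ we have $(1+2uv/d)^d\ge(1+2uv/3)^3$. Taking $u=r^{-2}$ and $m=r^2+2v/3$, Markov's inequality gives
$$\Pr(\|X-y\|\le r)\le e\,r^3m^{-3/2}e^{-\|y\|^2/m}\le Cr^3(v+\|y\|^2)^{-3/2}.\tag{4}$$

Put $\xi=\|X\|^2/v$. Then $\mathbb E\xi^{-1}=\rho\le3$. Uniformly in $d$, each positive moment of $\xi$ is bounded, and $1/\xi$ is uniformly integrable by (4). We also use Anderson's inequality [18]: $\Pr(\|X-y\|\le r)\le\Pr(\|X\|\le r)$.

Sort $v_1\le\dots\le v_n$ and scale so that $\Delta=1$. Thus $\sum_{i>K}1/v_i=1$, and $v_i\ge1$ for $i>K$.

Fix $t\ge1$ and consider the shell $t\le\|\nu\|\le2t$. Put $h_i=t^2/(v_i+t^2)$ and $H=\sum_ih_i$. Then
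$$\mathbb E\frac{t^2}{\|X_i\|^2+t^2}\le\min(1,3t^2/v_i)\le4h_i.\tag{5}$$
Let $s=\theta t$, where the absolute constant $\theta\le1/8$ is fixed in Step 2. Define
$$\psi(r)=\log\max(r,s),\qquad f_i(\nu)=\psi(\|X_i-\nu\|)-\psi(\|X_i\|),\qquad U(\nu)=\sum_{k\ge2}\log_+\frac s{D_k(\nu)}.$$
Since $\log r=\psi(r)-\log_+(s/r)$ and $|D_1(\nu)-D_1(0)|\le2t$, on the shell we have
$$\Phi(\nu)-\Phi(0)\ge\sum_if_i(\nu)-U(\nu)+U(0)-\log(1+2/\theta).\tag{6}$$
The constants in Steps 1–3 do not depend on $K$.

*Step 1: drift.* Let $g(r)=\Pr(\|X_i\|\le r)-\Pr(\|X_i-\nu\|\le r)\ge0$, so that $\mathbb Ef_i(\nu)=\int_s^\infty g(r)\,dr/r$. Because $2ur^2e^{-ur^2}\le1$,
$$\mathbb Ee^{-u\|X_i\|^2}-\mathbb Ee^{-u\|X_i-\nu\|^2}=\int_0^\infty g(r)\,2ure^{-ur^2}dr\le us^2+\mathbb Ef_i(\nu).$$
Take $u=1/(v_i+t^2)$. By (3), the left side is at least $e^{-1}(1-e^{-3h_i/5})\ge h_i/7$. Also $us^2\le h_i/64$. Hence $\sum_i\mathbb Ef_i(\nu)\ge H/8$ on the shell.

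*Step 2: accidental clusters.* Suppose that $U(\nu)>0$ for some $\nu$ in the shell, and let $X_j$ be nearest to $\nu$. Then $t/2\le\|X_j\|\le3t$, and $\|X_i-\nu\|\ge\|X_i-X_j\|/2$ for $i\ne j$. So
$$U(\nu)\le U_j:=\sum_{i\ne j}\log_+\frac{2s}{\|X_i-X_j\|}.$$
For $\|y\|\ge t/2$, integrating (4) gives
$$\mathbb E\max(1,2s/\|X_i-y\|)\le1+C\theta^3h_i.$$
Fix $\theta$ so that $C\theta^3\le1/64$. Then $\mathbb E[e^{U_j}\mid X_j]\le e^{H/64}$ whenever $\|X_j\|\ge t/2$. By (5), $\Pr(\|X_j\|\le3t)\le40h_j$. A union bound over $j$ yields, for $z\ge0$,
$$\Pr\big(\sup_\nu U(\nu)>H/32+z\big)\le40He^{-H/64}e^{-z}\le Ce^{-z}.\tag{7}$$

*Step 3: fluctuations.* Define
$$y_i(\nu)=\frac{\|\nu\|^2-2\langle X_i,\nu\rangle}{\|X_i\|^2+t^2},\qquad Y_i=\frac{(t^2,\,tX_i)}{\|X_i\|^2+t^2}\in\mathbb R^{1+d}.$$
Then $y_i(\nu)=\langle Y_i,(\|\nu\|^2/t^2,-2\nu/t)\rangle$, and the second vector has norm at most $6$. Moreover $\|Y_i\|^2=t^2/(\|X_i\|^2+t^2)\le1$.

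With $m_i=\max(s,\|X_i\|-2t)$, we have $f_i(\nu)=\varphi_i(y_i(\nu))$ on the shell, where
$$\varphi_i(y)=\tfrac12\log\max\big(\|X_i\|^2+(\|X_i\|^2+t^2)y,\ m_i^2\big)-\psi(\|X_i\|).$$
Here $\varphi_i(0)=0$, and $\varphi_i$ has Lipschitz constant at most $(\|X_i\|^2+t^2)/(2m_i^2)\le C$.

Let $e_i$ be independent uniform signs. The contraction principle [19, Thm. 4.12] states that, for convex increasing $F$ and $L$-Lipschitz functions $\varphi_i$ vanishing at zero,
$$\mathbb EF\Big(\sup\Big|\sum e_i\varphi_i(y_i)\Big|\Big)\le\mathbb EF\Big(2L\sup\Big|\sum e_iy_i\Big|\Big).$$
Apply it after symmetrization to $\Gamma=\sup_\nu\sum_i(\mathbb Ef_i-f_i)(\nu)$. This gives $\mathbb Ee^{\lambda\Gamma}\le\mathbb E\exp(C\lambda\|\sum e_iY_i\|)$.

Convexity of $y\mapsto\cosh\sqrt y$ implies
$$\tfrac12\big(\cosh\|a+b\|+\cosh\|a-b\|\big)\le\cosh\|a\|\cosh\|b\|.$$
Iterating this and using (5), for $C\lambda\le1$ we obtain
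$$\mathbb Ee^{\lambda\Gamma}\le2\prod_i\mathbb E\cosh(C\lambda\|Y_i\|)\le2e^{4C^2\lambda^2H}.$$
Hence, for a small absolute $\lambda\in(0,1]$,
$$\Pr(\Gamma>H/32+z)\le2e^{-\lambda z}.\tag{8}$$

*Step 4: part (a).* Set $K=\lceil100/\lambda\rceil$ and $z=(10/\lambda)\log t$. By Step 1 and (6)–(8), with probability at least $1-Ct^{-10}$, the whole shell satisfies
$$\Phi(\nu)-\Phi(0)\ge H/16+U(0)-(K/5)\log t-C.$$

- If $v_{K+1}\ge\sqrt t$, then $H\ge\frac12\sum_{i>K}\min(v_i,t^2)/v_i\ge\sqrt t/2$.
- If $v_{K+1}<\sqrt t$, then $\|X_i\|\le\sqrt t$ for all $i\le K+1$ with probability at least $1-Ct^{-10}$. On that event, $U(0)\ge K\log(\theta\sqrt t)$.

In both cases the lower bound is positive once $t$ exceeds an absolute constant. Thus $\Pr(t\le\|\bar w\|\le2t)\le Ct^{-10}$, and summing over dyadic $t$ gives $\mathbb E\|\bar w\|^8\le C$.

Now let $S_0^{-2}=\sum_{k>K}D_k(0)^{-2}$. For $k>K$ we have $D_k(0)\ge S_0$, and always $D_k(\bar w)\le D_k(0)+\|\bar w\|$. Therefore $S^2\le2(S_0^2+\|\bar w\|^2)$.

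Put $u_i=1/\max(v_i,v_{K+1})$ and $\xi_i=\|X_i\|^2/v_i$. Any $n-K$ of the $u_i$ sum to at least $1$, and $\|X_i\|^{-2}\ge u_i/\xi_i$. Cauchy–Schwarz over the indices counted in $S_0$ gives $S_0^2\le\sum_iu_i\xi_i$. Since $\sum_iu_i\le K+1$, we get $\mathbb ES^8\le C$.

*Step 5: part (b).* Choose an absolute $L$ with $\Pr(\|\bar w\|\le L)\ge0.9$. Suppose that $\|\bar w\|\le L$ and $D_{K+1}(\bar w)\le c_0\le1$. Then some $i>K$ and $j\ne i$ satisfy $\|X_j\|\le L+1$ and $\|X_i-X_j\|\le2c_0$. By (4), the probability of this is at most
$$\sum_j\Pr(\|X_j\|\le L+1)\sum_{i>K}Cc_0^3v_i^{-3/2}\le C\big(K+(L+1)^3\big)c_0^3.$$
This is at most $0.1$ for a small absolute $c_0$.

On the remaining event, each index counted in $S$ has $\|X_i-\bar w\|^2\ge c(\|X_i\|^2+1)$. So $S^{-2}\le C\sum_i(\|X_i\|^2+1)^{-1}$, and the sum has mean at most $K+3$. Markov's inequality proves (b).

*Step 6: part (c).* Here $\min_iv_i\to\infty$ and $\sum_i1/v_i\to1$. By (4), $\min_i\|X_i\|\to\infty$ in probability.

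Both $\|X_i\|^{-2}$ and the Frobenius norm of $X_iX_i^\top/\|X_i\|^4$ equal $1/(v_i\xi_i)$. Truncate the uniformly integrable variables $1/\xi_i$ and apply Chebyshev's inequality. This shows that, in probability,
$$\sum_i\|X_i\|^{-2}-\rho\to0,\qquad\Big\|\sum_i\frac{X_iX_i^\top}{\|X_i\|^4}-\frac\rho dI_d\Big\|_F\to0.$$
Since $\bar w$ is bounded in probability, $S^{-2}-\rho\to0$ in probability as well.

Let $G=\sum_iX_i/\|X_i\|^2$, so that $\mathbb E\|G\|^2=\rho+o(1)$. Expand $\Phi$ to second order on a ball of fixed radius. The remainder is $O(\sum_i\|X_i\|^{-3})$, and the trimmed term changes by $O(1/\min_i\|X_i\|)$. Both tend to zero in probability. As $\rho(1-2/d)=1$,
$$\Phi(\nu)-\Phi(0)=-\langle G,\nu\rangle+\tfrac12\|\nu\|^2+o_P(1)$$
uniformly on the ball. Both $\bar w$ and $G$ are bounded in probability, so $\|\bar w-G\|\to0$ in probability. By (a), $\|\bar w\|^2$ is uniformly integrable. Hence $\mathbb E\|\bar w\|^2\le\rho+o(1)$. ∎

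### B. Proof of Lemma 2

Write $m=\bar w_{-i}$, $S=S_{-i}$ and $k(x)=S^{q+2}/(\|x\|^2+S^2)$. Then $r_i(v)=\mathbb Ek(X_i-m)$, with $X_i$ independent of $(m,S)$.

(a) We have $k\le S^q$. Anderson's inequality also gives
$$r_i(v)\le(\rho/v)\,\mathbb ES^{q+2}.\tag{9}$$
The upper bound now follows from Lemma 1(a). For the lower bound, note that $k$ increases in $S$. Restrict to the event of Lemma 1(b) together with $\|X_i\|^2\le2v$, which has probability at least $1/4$.

(b) We have $\|\nabla k\|\le S^{q-1}$ and $\|\nabla^2k\|_{\rm op}\le2S^{q-2}$. Since $X_i$ is centered, conditionally on $(m,S)$,
$$|\mathbb Ek(X_i-m)-k(-m)|\le\min(S^{q-1}\sqrt v,\ S^{q-2}v)\le v^{q/2}.$$
Apply this to $v$ and to $v'$.

(c) Scale so that $y=1$. Lemma 1(a) and (c) give $\mathbb ES^{q+2}=\rho^{-(q+2)/2}+o(1)$, so (9) yields the upper estimate.

For the lower estimate, fix $\epsilon>0$. With probability tending to one, $S^2\ge(1-\epsilon)/\rho$ and $\max(\|m\|,S)\le\epsilon\sqrt v$. Hence
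$$v\,r_i(v)\ge(1-o(1))\Big(\frac{1-\epsilon}\rho\Big)^{(q+2)/2}\mathbb E\frac1{(\sqrt\xi+\epsilon)^2+\epsilon^2}.$$
As $\epsilon\to0$, the last expectation tends to $\rho$ uniformly in $d$, by uniform integrability of $1/\xi$. ∎

### C. Proofs of Lemma 3 and Propositions 1 and 2

**Lemma 3(a).** Sort the clients so that $v_1\le\dots\le v_N$. Put $x=\Delta_K(\boldsymbol\sigma)$, $y_i=\Delta_K(\boldsymbol\sigma_{-i})$, $v_i^*=d(\sigma_i^*)^2$ and $v_i'=d(\sigma_i')^2$.

Since $\sigma_i'\le M\sigma_i$, Lemma 1(a) bounds the accuracy terms of $T$ by $CB\beta M^qx^q$ in total.

For $i\ge K+2$, we have $y_i^{-2}=x^{-2}-1/v_i$ and $1/v_i\le x^{-2}/2$. So $x^2\le y_i^2\le2x^2$. Using $v_i'\le v_i^*$, Lemma 2(a) gives
$$\sum_{i\ge K+2}r_i(v_i)\le Cx^q,\qquad r_i(v_i')\ge c\,\frac{x^{q+2}}{v_i^*+x^2}.$$

For $i\le K+1$, we have $x^{-2}=1/v_{K+1}+y_i^{-2}$. So at least one of two cases holds.

- If $y_i^2\le2x^2$, then $r_i(v_i)\le Cx^q$ by Lemma 2(a).
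- If $v_{K+1}\le2x^2$, then $v_i\le2x^2$ and $v_i'\le2M^2x^2$. Lemma 2(b) gives $r_i(v_i)-r_i(v_i')\le CM^qx^q$.

The prefactor in (2) lies between $\beta/2$ and $9\beta$. Adding the estimates,
$$T\le\beta x^q\Big(C_1-c_1\sum_{i=1}^N\frac{x^2}{v_i^*+x^2}\Big),\tag{10}$$
where $c_1$ is absolute and $C_1=C_1(M,B)$. The $K+1$ terms added to complete the sum are absorbed in $C_1$.

Set $K'=\lceil2C_1/c_1\rceil$ and $D=\Delta_{K'}(\boldsymbol\sigma^*)$. We may assume that $N>K'$. If $x^2\ge v^*_{(K'+1)}$, the sum in (10) is at least $K'/2$. Otherwise, its terms beyond the $K'$ largest add up to at least $x^2/(2D^2)$. Therefore
$$T\le0\quad\text{whenever }x^2\ge K'D^2.\tag{11}$$
In the remaining case, (10) gives $T\le C_1K'\beta D^q$.

**Lemma 3(b).** Write $\Delta_*=\Delta_0(\boldsymbol\sigma^*)$. Under (1) with $\delta\le1/(2K')$, we have $D^2\le2\Delta_*^2$. By (11), we may assume that $x^2\le2K'\Delta_*^2$. Every feasible variance is then at least $x^2/(2K'\delta)$.

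Consequently, as $\delta\to0$, both $\Delta_0$ and $\Delta_K$ equal $(1+o(1))x$ at each of the profiles $\boldsymbol\sigma$, $\boldsymbol\sigma_{-i}$ and $(\sigma_i',\boldsymbol\sigma_{-i})$. Lemmas 1(c) and 2(c) apply to these profiles. We also have $\sum_i1/v_i=(1+o(1))x^{-2}$ and $\sum_i1/v_i'\ge\Delta_*^{-2}$. So for any $\zeta\in(0,1)$ and all sufficiently small $\delta$,
$$T\le\rho^{q/2}\Big[(1+\zeta)\Big(V+\frac{q\beta}2\Big)x^q-(1-\zeta)\frac{q\beta}2\,\frac{x^{q+2}}{\Delta_*^2}\Big].$$
The maximum of the right side over $x>0$ is
$$(1+\zeta)^{1+q/2}(1-\zeta)^{-q/2}\rho^{q/2}W\Delta_*^q.$$
Take $\zeta$ small in terms of $\eta$. ∎

**Propositions 1 and 2.** Client $i$ can play $\sigma_i'=\min(\sigma_i^*,M\sigma_i)$ using only its own information and randomization. This level is feasible, since it equals $\sigma_i^*$ or lies between $\sigma_i$ and $\sigma_i^*$. By Assumption 1,
$$C_i(\sigma_i')\le C_i(\sigma_i^*)+C_i(\sigma_i)/M.$$
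At equilibrium the deviation does not lower the client's expected cost. Summing these $N$ inequalities gives $\mathbb E\,SC(\boldsymbol\sigma)\le\mathbb E\sum_iC_i(\sigma_i')+\mathbb ET$. Hence
$$(1-1/M)\,\mathbb E\,SC(\boldsymbol\sigma)\le\mathbb E\sum_iC_i(\sigma_i^*)+\mathbb ET.$$
Lemma 3(a) with $M=2$ proves Proposition 1. Lemma 3(b), with $M$ large and a smaller $\eta$, proves Proposition 2. ∎

### D. Proofs of Lemma 4 and Propositions 3 and 4

**Lemma 4.** Let $G$ be the law of $\tau$, so that $G([0,t])\le t/R$ for all $t\ge0$. The density of $X=\sqrt\tau Z$ is $(2\pi)^{-d/2}A(\|x\|^2/2)$, where
$$A(b)=\int\tau^{-d/2}e^{-b/\tau}\,dG(\tau).$$
Put $b(X)=\|X\|^2/2$ and $m=-A'/A$. Then $m(b(X))=\mathbb E[1/\tau\mid X]$ and $I=\mathbb E[\|X\|^2m(b(X))^2]$. Since $A$ is log-convex, $m$ is nonincreasing.

Let $b_0=\inf\{b\ge0:A(b)\le R^{-d/2}\}$ and $m_0=m\mathbf 1_{[0,b_0)}$. The contribution of $\{b(X)<b_0\}$ to $I$ is
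$$\mathbb E\big[\|X\|^2\tau^{-1}m_0(b(X))\big]=\int\mathbb E\big[\|Z\|^2m_0(\tau\|Z\|^2/2)\big]\,dG(\tau).$$
With the function $m_0$ held fixed, the integrand is nonnegative and nonincreasing in $\tau$. The law $G$ stochastically dominates the uniform law on $[0,R]$. So this contribution is at most
$$\frac1R\,\mathbb E\int_0^\infty\|Z\|^2m_0(\tau\|Z\|^2/2)\,d\tau=\frac2R\int_0^{b_0}m(b)\,db=\frac2R\log_+\big(R^{d/2}A(0)\big).$$
Also $A(0)\le R^{-1}\sum_{k\le R}k^{-d/2}$. This gives the first two terms of the lemma.

By Jensen's inequality, the rest of $I$ is at most
$$\int\tau^{-1}\,\mathbb E\big[\|Z\|^2\mathbf 1\{\tau\|Z\|^2\ge2b_0\}\big]\,dG(\tau).$$
For $\tau<b_0$, the integrand is at most $\mathbb E\|Z\|^4/(2b_0)$, and this range has mass at most $b_0/R$. For $\tau\ge b_0$, Hölder's inequality bounds the integral by
$$d\Big(\int_{\tau\ge b_0}\tau^{-d/2}dG\Big)^{2/d}\le d\,\big(eA(b_0)\big)^{2/d}\le\frac{ed}R.$$
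Both parts are at most $C_d/R$. ∎

**Proposition 3.** Let $R=\lfloor\sqrt N\rfloor$, $a_i=1$, $C_i=0$ and $\bar\sigma^2\ge R$. Let the squared floors $\underline\sigma_i^2$ be independent and uniform on $\{1,\dots,R\}$. Clients receive no other signals.

The optimal benchmark is $\sigma_i^*=\underline\sigma_i$. It has $\Delta_0^2\le dR/N$, so it is $N^{-1/2}$-large. The sum $\sum_i\underline\sigma_i^{-2}$ has mean at least $N\log R/R$ and variance at most $2N/R$, and it is always at least $N/R$. Chebyshev's inequality gives
$$\mathbb E\,\Delta_0(\boldsymbol\sigma^*)^2\le(1+o(1))\frac{dR}{N\log R}.\tag{12}$$

Now fix any mechanism and any strategies, and condition on the Stage I messages. The variances $\tau_i=\sigma_i^2\ge\underline\sigma_i^2$ are independent, and the updates are independent observations from smooth location families. Let $I_i$ be their Fisher information traces.

The van Trees inequality [20] bounds the Bayes mean squared error of any estimator below by $d^2/(\sum_iI_i+I_\pi)$. Here $I_\pi$ is the Fisher information trace of a smooth, compactly supported prior on $w$. Spreading the prior out sends $I_\pi$ to zero. Since $\mathcal L$ is a worst case over $w$, we obtain $\mathbb E\mathcal L\ge d^2/\sum_iI_i$.

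Lemma 4 bounds each $I_i$.

- For $d\ge3$, it gives $RI_i\le(d-2)\log R+O_d(1)$.
- For $d=2$, it gives $RI_i=O(\log\log R)$.
- For $d=1$, the bound for $d=2$ applies, because discarding a coordinate cannot increase Fisher information.

Dividing the lower bound on $\mathbb E\mathcal L$ by (12) proves the proposition. ∎

**Proposition 4.** The upper bound is Proposition 2 with $q=2$ and $V=\beta$. The lower bounds follow from Proposition 3, whose benchmark is $\delta$-large for all sufficiently large $N$. ∎

## References

[1] S. Hong and L. Duan, "Regulating clients' noise adding in federated learning without verification," arXiv:2302.12735, 2023.

[2] N. Gast, S. Ioannidis, P. Loiseau, and B. Roussillon, "Linear regression from strategic data sources," *ACM Trans. Econ. Comput.*, 2020.

[3] Y. Cai, C. Daskalakis, and C. Papadimitriou, "Optimum statistical estimation with strategic data sources," *COLT*, 2015.

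[4] A. Ghosh, K. Ligett, A. Roth, and G. Schoenebeck, "Buying private data without verification," *ACM EC*, 2014.

[5] W. Wang, L. Ying, and J. Zhang, "The value of privacy: Strategic data subjects, incentive mechanisms and fundamental limits," arXiv:1603.06870, 2016.

[6] A. Fallah, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Optimal and differentially private data acquisition: Central and local mechanisms," arXiv:2201.03968, 2022.

[7] S. Malekmohammadi, Y. Yu, and Y. Cao, "Noise-aware algorithm for heterogeneous differentially private federated learning," *ICML*, 2024.

[8] M. Kou et al., "WinFLoRA: Incentivizing client-adaptive aggregation in federated LoRA under privacy heterogeneity," arXiv:2602.01126, 2026.

[9] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, 1948.

[10] F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi, "Learning entangled single-sample Gaussians," *SODA*, 2014.

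[11] S. Compton and G. Valiant, "Near-optimal mean estimation with unknown, heteroskedastic variances," *STOC*, 2024.

[12] Y. Han, A. Shetty, and J. Shkrob, "An empirical Bayes perspective on heteroskedastic mean estimation," arXiv:2603.13499, 2026.

[13] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, 2015.

[14] V. Syrgkanis and É. Tardos, "Composable and efficient mechanisms," *STOC*, 2013.

[15] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, 2015.

[16] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, 1952.

[17] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[18] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, 1955.

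[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
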